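\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathsf{K}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Co}{\mathrm{Co}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\TD}{\mathrm{T,D}}

\title{The Normative Content of the Existential Conditions on Subordination Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some conditions on subordination algebras, such as transitivity, are rules of input/output logic. Others, such as interpolation, assert that certain propositions exist. We ask which norms follow from conditions of the second kind. Our main result is that, in a nontrivial variety of bounded lattices, interpolation is conservative over transitivity if and only if the variety contains all bounded lattices. In particular, every lattice with a transitive subordination embeds into a proximity lattice, and this embedding theorem fails in every nontrivial proper subvariety. For logics based on distributive lattices, including classical and intuitionistic logic, we axiomatize the outputs of all 64 combinations of the conditions (T), (CT), (D), (SL1), (SL2) and (S9). Exactly seven output operations arise. Six have finite sets of rules, and the one determined by transitivity and interpolation has none.
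\end{abstract}

\section{Introduction}
Input/output logic \cite{MT} derives conditional norms from given ones by means of closure rules. De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang \cite{source} interpret it in subordination algebras $(A,\prec)$, where $a\prec b$ says that $b$ is obligatory given $a$. Among the conditions they consider are closure rules, such as transitivity (T) and cumulative transitivity (CT). There are also conditions with an existential conclusion: interpolation (D), by which $a\prec c$ implies $a\prec b\prec c$ for some $b$, and its relatives (SL1), (SL2) and (S9). Conditions (T) and (D) define proximity lattices, and adding (SL1) and (SL2) gives the strong proximity lattices which represent stably compact spaces \cite{Smyth,JS}. Both notions have also been studied without distributivity \cite{vG}.

All these conditions are characterized modally in \cite{source}, and the characterizations are extended in \cite{OPA,corr}. However, \cite{source} attaches output operations only to the closure rules, and ends by asking for a normative reading of conditions such as (SL1) and (SL2). We pose the following precise question: \emph{which norms hold in all those models of a normative system that satisfy given existential conditions?} Its algebraic counterpart asks which subordination algebras embed into algebras satisfying the conditions.

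The closest earlier results suggest that nothing new should follow. For Boolean contact algebras, where $a\prec b$ implies $a\le b$, interpolation is conservative for universal sentences \cite{BTV,BBSV}. But the head of a norm need not follow from its body, and this changes the answer. Over classical logic, the norms
\begin{equation}\label{eq:example}
(a,\ b\vee c),\qquad (c,\ \neg c),\qquad (b,\ d)
\end{equation}
yield $(a,d)$ in every model of (T) and (D), although neither condition yields it alone.

We show that every nontrivial lattice identity causes a phenomenon of this kind, and that it disappears in the logic of all bounded lattices (cf.~Theorem \ref{thm:main}). The statement resembles the theorem of Day and Je\v{z}ek \cite{DJ}, according to which the only nontrivial lattice varieties with amalgamation are the distributive lattices and all lattices. Here the distributive lattices fall on the negative side, and our proof does not use their theorem.

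We then compute the rules. Over every distributive logic, (T) and (SL2) have exactly the output of (CT), that is, basic reusable output with the axiom $(\bot)$. Strong proximity lattices have the output of a single cut rule. Proximity lattices require infinitely many rules, which we describe (cf.~Theorems \ref{thm:class} and \ref{thm:infinite}). That strong proximity lattices satisfy cut is known from \cite{JKM}; we show that cut axiomatizes their substructures.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the setting and defines the output determined by a set of conditions. Section \ref{sec:var} proves the dichotomy for interpolation. Section \ref{sec:rules} gives the axiomatizations, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Lattice-based logics}
Throughout, $\K$ is a nontrivial variety of algebras with bounded lattice reducts, possibly with further operations. It determines a selfextensional logic, in which $\varphi\vdash\psi$ iff $\K\models\varphi\le\psi$. We identify formulas with elements of the free $\K$-algebra $Fm$ over an infinite set of variables.

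We let $\V$ be the variety of lattices, in the signature $\{\wedge,\vee\}$, generated by the reducts of the members of $\K$. It contains the two-element lattice $\two$. We call $\K$ \emph{distributive} if $\V$ is. \emph{Lattice logic} is the case in which $\K$ is the variety of all bounded lattices.

We use standard lattice theory \cite{Gr}. In particular, the lattice of ideals of a lattice $A$, and its lattice of filters under reverse inclusion, satisfy all lattice identities of $A$. A \emph{join map} between bounded lattices preserves $\vee$ and $\bot$, and a \emph{meet map} preserves $\wedge$ and $\top$. If $f$ preserves binary joins and $g$ preserves binary meets, then induction on the $\{\wedge,\vee\}$-term $t$ gives
\begin{equation}\label{eq:lax}
f(t(\bar a))\le t(f\bar a)\qquad\text{and}\qquad t(g\bar a)\le g(t(\bar a)).
\end{equation}

\subsection{Subordination algebras}
\begin{definition}
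A \emph{subordination} on a bounded lattice $A$ is a relation $\prec$ such that ${\prec}[a]$ is a filter and ${\prec}^{-1}[a]$ is an ideal for each $a\in A$. These are conditions $(\bot)$, $(\top)$, (SI), (WO), (AND), (OR) of \cite{source}. If $A\in\K$, then $(A,\prec)$ is a \emph{subordination algebra}. We consider the following further conditions from \cite{source}.\footnote{In Definition 2.3 of \cite{source}, (SL2) is printed with $b'\prec b$ and $c'\prec c$. We use the intended form, which is (P5) in \cite{OPA}.}
\begin{center}
\begin{tabular}{rl}
(T) & $a\prec b\ \&\ b\prec c\Rightarrow a\prec c$\\
(CT) & $a\prec b\ \&\ a\wedge b\prec c\Rightarrow a\prec c$\\
(D) & $a\prec c\Rightarrow\exists b\,(a\prec b\ \&\ b\prec c)$\\
(SL1) & $a\prec b\vee c\Rightarrow\exists b'\exists c'\,(b'\prec b\ \&\ c'\prec c\ \&\ a\prec b'\vee c')$\\
(SL2) & $b\wedge c\prec a\Rightarrow\exists b'\exists c'\,(b\prec b'\ \&\ c\prec c'\ \&\ b'\wedge c'\prec a)$\\
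(S9) & $\exists c\,(c\prec b\ \&\ x\prec a\vee c)\Leftrightarrow\exists a'\exists b'\,(a'\prec a\ \&\ b'\prec b\ \&\ x\le a'\vee b')$
\end{tabular}
\end{center}
A \emph{$\Sigma$-algebra} is a subordination algebra satisfying the conditions in $\Sigma$.
\end{definition}

A \emph{closure rule} is a universal Horn sentence with premises of the forms $s\prec t$ and $s\le t$, and with a conclusion of the form $s\prec t$.

Let $\sqsubseteq$ be the least reflexive and transitive subordination containing $\prec$. It is compatible with $\wedge$ and $\vee$, so it induces the order of a lattice quotient of $A$. In classical logic, $a\sqsubseteq b$ means that $b$ follows from $a$ when the norms are read as material implications (cf.~\cite{MT}). We shall need these rules:
\begin{center}
\begin{tabular}{rl}
(MT) & $a\prec b\sqsubseteq c\prec d\Rightarrow a\prec d$\\
(LT) & $a\sqsubseteq b\prec c\Rightarrow a\prec c$\\
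(RT) & $a\prec b\sqsubseteq c\Rightarrow a\prec c$\\
(DCT) & $a\prec b\vee c\ \&\ b\prec c\Rightarrow a\prec c$\\
(CUT) & $a\prec b\vee c\ \&\ a\wedge b\prec c\Rightarrow a\prec c$\\
(WCUT) & $a\prec b\vee d\ \&\ b\prec c\ \&\ a\wedge c\prec d\Rightarrow a\prec d$
\end{tabular}
\end{center}
Each of the first three stands for infinitely many closure rules, one for each shape of derivation of its premise involving $\sqsubseteq$.

By \emph{duality} we mean reversing both $\le$ and $\prec$. This fixes (T), (D) and (CUT), and exchanges (SL1) with (SL2), (CT) with (DCT), and (LT) with (RT).

\begin{lemma}\label{lem:ko}
Let $k:A\to C$ be a join map and $o:A\to C$ a meet map with $o\le k$ pointwise. Put $a\prec b$ iff $k(a)\le o(b)$. Then $\prec$ is a subordination satisfying \textup{(T)}. It also satisfies \textup{(D)} if for each $c\in C$ there is $e\in A$ with $k(e)=o(e)=c$.
\end{lemma}
\begin{proof}
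The sets ${\prec}[a]$ are filters because $o$ is a meet map, and dually for ${\prec}^{-1}[a]$. If $a\prec b\prec c$, then $k(a)\le o(b)\le k(b)\le o(c)$. Any $e$ with $k(e)=o(e)=k(a)$ interpolates $a\prec b$.
\end{proof}
We say that this subordination is \emph{induced} by $(k,o)$.

\subsection{Outputs and bases}
A \emph{normative system} is a set $N\subseteq Fm\times Fm$. As in \cite{source}, a \emph{model} of $N$ is a subordination algebra $(A,\prec)$ with a homomorphism $h:Fm\to A$ such that $h\alpha\prec h\varphi$ for all $(\alpha,\varphi)\in N$.

\begin{definition}
The \emph{output} $N^\Sigma$ is the set of pairs $(\alpha,\varphi)$ such that $h\alpha\prec h\varphi$ in every model of $N$ on a $\Sigma$-algebra.

A set $\Theta$ of closure rules is a \emph{basis} for $\Sigma$ if the $\Theta$-algebras are exactly the subordination algebras which embed into $\Sigma$-algebras. Embeddings are injective $\K$-homomorphisms which preserve and reflect $\prec$.
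\end{definition}

Closure rules are preserved by pulling $\prec$ back along a homomorphism. So if $\Theta$ consists of closure rules, then $N^\Theta$ is the least subordination on $Fm$ which contains $N$ and satisfies $\Theta$. For instance, $N^\varnothing$ and $N^{\mathrm{CT}}$ are the closures $N_2$ and $N_4$ of \cite{source} with $(\bot)$ added.

If $\Theta$ is a basis for $\Sigma$, then $N^\Sigma=N^\Theta$ for all $N$. By first-order compactness, $N^\Sigma$ is always the union of the sets $N_0^\Sigma$ for finite $N_0\subseteq N$.

\begin{lemma}\label{lem:basis}
Let $\Sigma\subseteq\{\mathrm{T,CT,D,SL1,SL2,S9}\}$, and suppose that all $\Sigma$-algebras satisfy the closure rules $\Theta$. Suppose also that, whenever $a\not\prec b$ in a $\Theta$-algebra, some $\prec$-preserving homomorphism $h$ into a $\Sigma$-algebra has $ha\not\prec hb$. Then $\Theta$ is a basis for $\Sigma$.
\end{lemma}
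\begin{proof}
Closure rules pass to substructures. Conversely, let $(A,\prec)$ be a $\Theta$-algebra. Take one homomorphism for each pair $a\not\prec b$, together with the identity into the $\Sigma$-algebra $(A,A\times A)$. These maps embed $(A,\prec)$ into a product of $\Sigma$-algebras, and all six conditions are preserved by products.
\end{proof}

\section{Proximity lattices and varieties of lattices}\label{sec:var}
When no identity has to be respected, interpolants can be added without creating norms.

\begin{proposition}\label{prop:pos}
In lattice logic, $\{\mathrm T\}$ is a basis for $\{\TD\}$.
\end{proposition}
\begin{proof}
Let $(A,\prec)$ satisfy (T). Let $C$ be the complete lattice of all intersections of the ideals $o(b):={\prec}^{-1}[b]$, and let $k(a)$ be the least member of $C$ containing $a$. Then $o$ is a meet map, and $k$ is a join map because the members of $C$ are ideals. Moreover, $a\prec b$ iff $k(a)\le o(b)$, and (T) gives $o\le k$.

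The poset $B:=\{(a,c)\in A\times C\mid o(a)\le c\}$ is a bounded lattice. Its meets are coordinatewise, and
\[(a,c)\vee(a',c')=(a\vee a',\ c\vee c'\vee o(a\vee a')).\]
Hence $a\mapsto(a,o(a))$ is an embedding of bounded lattices.

Put $o'(a,c):=c$ and $k'(a,c):=k(a)\vee c$. Then $o'$ is a meet map, $k'$ is a join map since $o\le k$, and $o'\le k'$. For each $c\in C$ we have $(\bot,c)\in B$ and $k'(\bot,c)=o'(\bot,c)=c$. By Lemma \ref{lem:ko}, the induced subordination satisfies (T) and (D). It restricts to $\prec$, since $k'$ and $o'$ restrict to $k$ and $o$.
\end{proof}

For the converse, we show that conservativity forces $\V$ to be closed under a construction which eventually refutes every nontrivial identity. We first extract the property that will be used.

\begin{definition}
A \emph{representation} of a subordination $\prec$ on $A$ in a bounded lattice $C$ consists of a join map $\kappa:A\to C$ and a meet map $\omega:A\to C$ such that
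\[a\prec b\iff\kappa a\le\omega b,\qquad\qquad a\prec b\ \Longrightarrow\ \kappa a\le\kappa b\ \text{ and }\ \omega a\le\omega b.\]
The variety $\V$ is \emph{ample} if each transitive subordination on a bounded member of $\V$ has a representation in a bounded member of $\V$.
\end{definition}
If $\V$ is ample, so is the variety of order duals of its members: exchange $\kappa$ and $\omega$.

\begin{lemma}\label{lem:ample}
If $N^{\TD}=N^{\mathrm T}$ for all finite $N$, then $\V$ is ample.
\end{lemma}
\begin{proof}
By compactness, the hypothesis extends to all $N$, over any set of variables. Let $\prec$ be a transitive subordination on a bounded lattice $A\in\V$. Take at least $|A|$ variables, and let $F$ be the bounded sublattice of $Fm$ which they generate. This is the free $\V$-lattice with new bounds adjoined, so there is a surjective bounded lattice homomorphism $\rho:F\to A$. The relation
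\[N:=\{(\alpha,\varphi)\mid \alpha\le u,\ \rho u\prec\rho v,\ v\le\varphi\text{ for some }u,v\in F\}\]
is a transitive subordination on $Fm$. Hence $N^{\TD}=N$. A product of countermodels to the pairs outside $N$ yields a $\{\TD\}$-algebra $(B,\prec)$ and a homomorphism $h:Fm\to B$ such that
\[hu\prec hv\iff\rho u\prec\rho v\qquad(u,v\in F).\]

On the ideal lattice $\mathrm{Id}\,B$, the operation $\blacksquare I:={\prec}^{-1}[I]$ is a meet map, and it is idempotent by (T) and (D). Its fixed points, the round ideals, form a bounded lattice $R$ with meet $I\cap J$ and join $\blacksquare(I\vee J)$. Apply \eqref{eq:lax} to the inclusion $R\to\mathrm{Id}\,B$ and to $\blacksquare:\mathrm{Id}\,B\to R$. For every lattice term $t$ and all round ideals $\bar I$, this gives
\[t^{\mathrm{Id}B}(\bar I)\subseteq t^R(\bar I)\subseteq\blacksquare\, t^{\mathrm{Id}B}(\bar I).\]
Thus $t^R(\bar I)=\blacksquare\, t^{\mathrm{Id}B}(\bar I)$, and so $R\in\V$. The lattice $C$ of filters of $R$, under reverse inclusion, is therefore in $\V$. For $a,b\in A$, define
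\begin{align*}
I_b&:=\{z\in B\mid z\prec hv\text{ for some }v\in F\text{ with }\rho v\le b\}\in R,\\
\kappa a&:=\{I\in R\mid hu\in I\text{ for some }u\in F\text{ with }a\le\rho u\}\in C,
\end{align*}
and let $\omega b$ be the principal filter of $I_b$.

We have $I_{b\wedge b'}=I_b\cap I_{b'}$ and $I_\top=B$, so $\omega$ is a meet map. Likewise $\kappa(a\vee a')=\kappa a\cap\kappa a'$ and $\kappa\bot=R$, so $\kappa$ is a join map. Next, $\kappa a\le\omega b$ iff $I_b\in\kappa a$, iff $a\le\rho u\prec\rho v\le b$ for some $u,v\in F$, iff $a\prec b$.

Finally, let $a\prec b$, and choose $u,v\in F$ with $\rho u=a$ and $\rho v=b$. If $b\le\rho u'$, then $hu\prec hu'$, so each round ideal containing $hu'$ contains $hu$. Hence $\kappa a\le\kappa b$. If $\rho v'\le a$, then $hv'\prec hv$. Hence $I_a\subseteq I_b$ by (T), that is, $\omega a\le\omega b$.
\end{proof}

Let $\Co$ be the lattice of convex subsets of the chain $1<2<3$. We write its elements as $\varnothing,1,2,3,12,23,123$, and its order dual as $\Co^\partial$.

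\begin{lemma}\label{lem:co}
If $\V$ is ample, then $\Co,\Co^\partial\in\V$.
\end{lemma}
\begin{proof}
By duality it suffices to treat $\Co$. Label five points with elements of $\Co$ as follows:
\[\begin{array}{c|ccccc}
i&\mathsf a&\mathsf b&\mathsf c&\mathsf d&\mathsf e\\\hline
k_i&1&3&1&3&2\\
o_i&23&12&1&3&123
\end{array}\]
Their power set $A$ belongs to $\V$. Put $k(w):=\bigvee_{i\in w}k_i$ and $o(w):=\bigwedge_{i\notin w}o_i$ for $w\in A$. If $1\in o(w)$ then $\mathsf a\in w$; if $3\in o(w)$ then $\mathsf b\in w$; and if $2\in o(w)$ then $\mathsf c,\mathsf d\in w$. Hence $o\le k$. So the induced subordination has a representation $(\kappa,\omega)$ in some $C\in\V$.

Define $j,m:\Co\to A$ on singletons by
\[\begin{array}{lll}
j(1)=\{\mathsf a,\mathsf c\},& j(2)=\{\mathsf e\},& j(3)=\{\mathsf b,\mathsf d\},\\
m(1)=\{\mathsf a,\mathsf d\},& m(2)=\{\mathsf c,\mathsf d\},& m(3)=\{\mathsf b,\mathsf c\},
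\end{array}\]
and on the other convex sets by taking unions over their points. Then $kj$ and $om$ are the identity. So $\phi:=\kappa j$ and $\psi:=\omega m$ satisfy $\phi z\le\psi z'$ iff $z\le z'$.

We have $j(z\vee z')=jz\cup jz'$, except when $z$ and $z'$ are the singletons $1$ and $3$. Since $j(2)\prec j(1)\cup j(3)$, we get $\phi(2)\le\phi(1)\vee\phi(3)$. So $\phi$ preserves binary joins.

We have $m(z\wedge z')=mz\cap mz'$, except in some cases where the left side is empty and the right side is $\{\mathsf c\}$ or $\{\mathsf d\}$. Since $\{\mathsf c\}\prec\{\mathsf a,\mathsf d\}$, we get $\omega\{\mathsf c\}=\omega\{\mathsf c\}\wedge\omega\{\mathsf a,\mathsf d\}=\omega\varnothing$. Likewise $\{\mathsf d\}\prec\{\mathsf b,\mathsf c\}$ gives $\omega\{\mathsf d\}=\omega\varnothing$. So $\psi$ preserves binary meets.

If $\V\models p\le q$, then \eqref{eq:lax} gives $\phi(p(\bar z))\le p(\phi\bar z)\le q(\psi\bar z)\le\psi(q(\bar z))$. Thus $p(\bar z)\le q(\bar z)$ for all $\bar z$ in $\Co$.
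\end{proof}

With these two lattices available, one join cover and one meet cover of an arbitrary lattice can be expressed together by a transitive subordination in $\V$.

\begin{lemma}\label{lem:middle}
Let $M:=\two^5\times\Co\times\Co^\partial$. Suppose that $x\le x_1\vee x_2$ and $y_1\wedge y_2\le y$ in a bounded lattice $L$. There are a join map $k:M\to L$, a meet map $o:M\to L$ with $o\le k$, and elements $f_1,f_2,g_1,g_2\in M$ such that, for $i=1,2$,
\begin{equation}\label{eq:middle}
k(f_i)\le x_i,\qquad x\le o(f_1\vee f_2),\qquad y_i\le o(g_i),\qquad k(g_1\wedge g_2)\le y.
\end{equation}
\end{lemma}
\begin{proof}
We give data satisfying \eqref{eq:middle} on each factor. On a factor $\two=\{0,1\}$ we always have $k(0)=\bot$ and $o(1)=\top$.
\begin{enumerate}
\item[(a)] On the first copy of $\two$, put $k(1)=y$, $o(0)=x$, $f_1=f_2=0$ and $g_1=g_2=1$.
\item[(b)] Index the other four copies by $(i,j)\in\{1,2\}^2$. On copy $(i,j)$, put $k(1)=x_i$, $o(0)=y_j$, $f_i=g_{3-j}=1$ and $f_{3-i}=g_j=0$.
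\item[(c)] On $\Co$, label the three points $x_1,\ x\wedge y,\ x_2$, in this order. Let $k(w)$ be the join of the labels in $w$; this is a join map as $x\wedge y\le x_1\vee x_2$. Let $o(w)$ be $\top$ if $2\in w$, and $\bot$ otherwise. Put $f_1=\{1\}$, $f_2=\{3\}$ and $g_1=g_2=\{2\}$.
\item[(d)] On $\Co^\partial$, use the labels $y_1,\ x\vee y,\ y_2$. Let $o(w)$ be the meet of the labels in $w$; this is a meet map as $y_1\wedge y_2\le x\vee y$. Let $k(w)$ be $\bot$ if $2\in w$, and $\top$ otherwise. Put $g_1=\{1\}$, $g_2=\{3\}$ and $f_1=f_2=\{2\}$.
\end{enumerate}
On $M$, let $k$ be the join of the seven coordinate values, and $o$ their meet. Then \eqref{eq:middle} still holds.

Fix $w\in M$, and write $u=o(w)$ and $v=k(w)$. We must show that $u\le v$, so we may assume $u\ne\bot$ and $v\ne\top$. Then (c) and (d) give $x\wedge y\le v$ and $u\le x\vee y$. By (a),
\[y\le v\quad\text{or}\quad u\le x.\]
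By (b), for all $i,j$ we have $x_i\le v$ or $u\le y_j$. So $x_1\vee x_2\le v$ or $u\le y_1\wedge y_2$, whence
\[x\le v\quad\text{or}\quad u\le y.\]
In the four resulting cases, one of $x\vee y$, $y$, $x$, $x\wedge y$ lies above $u$ and below $v$.
\end{proof}

Next we show that membership in $\V$ can be established one cover at a time. The idea of following covers through a term is familiar from the theory of bounded homomorphisms \cite{FJN}.

\begin{lemma}\label{lem:refine}
Let $L$ be a bounded lattice, and let $\mathsf W\subseteq\V$ be a class of bounded lattices containing $\two$. Suppose that, whenever $Q\in\mathsf W$, $s:Q\to L$ is a meet map, and $y_1\wedge y_2\le s(b)$, there are $Q'\in\mathsf W$, meet maps $e:Q\to Q'$ and $s':Q'\to L$, and $b_1,b_2\in Q'$ with
\[s'e=s,\qquad y_1\le s'(b_1),\qquad y_2\le s'(b_2),\qquad b_1\wedge b_2\le e(b).\]
Then $L\in\V$. The order-dual statement, with join maps, also holds.
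\end{lemma}
\begin{proof}
Call $(Q',s',e)$ an \emph{extension} of $(Q,s)$ if $Q'\in\mathsf W$ and $s',e$ are meet maps with $s'e=s$. Extensions compose. Fix a tuple $\bar z$ in $L$. We prove the following by induction on the lattice term $q$, for all $Q,s,b$:
\begin{quote}
if $q(\bar z)\le s(b)$, there are an extension $(Q',s',e)$ and a tuple $\bar v$ in $Q'$ with $\bar z\le s'\bar v$ and $q(\bar v)\le e(b)$.
\end{quote}
If $q$ is the $i$th variable, take the identity extension, with $v_i=b$ and all other entries $\top$.

Otherwise, let $q_1,q_2$ be the immediate subterms of $q$. We first choose an extension $(Q_0,s_0,e_0)$ and elements $b_1,b_2\in Q_0$ with $q_i(\bar z)\le s_0(b_i)$. If $q=q_1\vee q_2$, take the identity extension and $b_1=b_2=b$. If $q=q_1\wedge q_2$, use the hypothesis, so that also $b_1\wedge b_2\le e_0(b)$.

Apply the induction hypothesis to $q_1$ and $b_1$, obtaining $e_1$ and $\bar v^1$. Then apply it to $q_2$ and $e_1(b_2)$, obtaining $e_2$ and $\bar v^2$. Put $\bar v:=e_2\bar v^1\wedge\bar v^2$. In the last extension we have $\bar z\le s'\bar v$, and \eqref{eq:lax} gives $q_i(\bar v)\le e_2e_1(b_i)$ for $i=1,2$. In both cases $q(\bar v)\le e_2e_1e_0(b)$, which completes the induction.

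Now let $\V\models p\le q$. Start from $Q=\two$ and $b=0$, with $s(0)=q(\bar z)$. Then
\[p(\bar z)\le p(s'\bar v)\le s'(p(\bar v))\le s'(q(\bar v))\le s'e(0)=q(\bar z).\qedhere\]
\end{proof}

For a finite lattice $P$ and $a\in P$, let $P^+:=P\times\mathcal P(\{1,2\})$ and
\[P[a]:=\{(u,\varepsilon)\in P^+\mid \text{if }\varepsilon=\{1,2\}\text{ then }a\le u\}.\]
This is a closure system in $P^+$, and hence a lattice. It adds to $P$ two new atoms whose join is above $a$.

\begin{lemma}\label{lem:step}
If $\V$ is ample, $P\in\V$ is finite and $a\in P$, then $P[a]\in\V$.
\end{lemma}
\begin{proof}
Put $L:=P[a]$. Let $r:P^+\to L$ be the closure map, which is a join map. The elements $x:=(a,\varnothing)$ and $x_i:=(\bot,\{i\})$ satisfy $x\le x_1\vee x_2$ in $L$.

We verify the hypothesis of Lemma \ref{lem:refine}, taking for $\mathsf W$ all bounded members of $\V$. Let $Q,s,b,y_1,y_2$ be given, and put $y:=s(b)$. Let $k,o,f_i,g_i$ be as in Lemma \ref{lem:middle}. By Lemma \ref{lem:co}, the lattice $A:=P^+\times M\times Q$ is in $\V$. Define $k',o':A\to L$ by
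\[k'(z,w,v):=r(z)\vee k(w),\qquad o'(z,w,v):=o(w)\wedge s(v).\]
These are a join map and a meet map with $o'\le k'$. So the induced subordination has a representation $(\kappa,\omega)$ in some $Q'\in\mathsf W$.

For $z=(u,\varepsilon)\in P^+$, put $\hat z:=(z,\bigvee_{i\in\varepsilon}f_i,\top)\in A$. This assignment preserves the binary joins of $P^+$. By \eqref{eq:middle},
\[k'(\hat z)=r(z)\qquad\text{and}\qquad \hat x\prec\hat x_1\vee\hat x_2.\]
The latter gives $\kappa\hat x\le\kappa\hat x_1\vee\kappa\hat x_2$. If $r(z)\ne z$, then $z\ge x_1,x_2$ and $r(z)=z\vee x$ in $P^+$. Hence $\kappa\widehat{r(z)}=\kappa\hat z$ for every $z\in P^+$.

It follows that the map $\phi:L\to Q'$ given by $\phi z:=\kappa\hat z$ preserves binary joins. It also preserves $\bot$, because $\hat\bot\prec\bot$. As $L$ is finite, $\phi$ has a right adjoint $s':Q'\to L$, which is a meet map. For $z\in L$ and $d\in A$,
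\[z\le s'(\omega d)\iff\kappa\hat z\le\omega d\iff\hat z\prec d\iff z\le o'(d).\]
Thus $s'\omega=o'$.

Put $e(v):=\omega(\top,\top,v)$ and $b_i:=\omega(\bot,g_i,\top)$. Then $e$ is a meet map, $s'e=s$, and $s'(b_i)=o(g_i)\ge y_i$. Finally, $k(g_1\wedge g_2)\le y$ means that $(\bot,g_1\wedge g_2,\top)\prec(\top,\top,b)$. Applying $\omega$ gives $b_1\wedge b_2\le e(b)$.
\end{proof}

\begin{theorem}\label{thm:main}
If $\V$ is not the variety of all lattices, then $N^{\TD}\ne N^{\mathrm T}$ for some finite $N$. Consequently, if $\K$ is a nontrivial variety of bounded lattices without further operations, the following are equivalent:
\begin{enumerate}
\item[(i)] $N^{\TD}=N^{\mathrm T}$ for every finite normative system $N$;
\item[(ii)] every transitive subordination on a member of $\K$ embeds into one satisfying \textup{(T)} and \textup{(D)} on a member of $\K$;
\item[(iii)] $\K$ is the variety of all bounded lattices.
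\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $N^{\TD}=N^{\mathrm T}$ for all finite $N$. Then $\V$ is ample by Lemma \ref{lem:ample}. Let $L$ be any bounded lattice. We apply the dual form of Lemma \ref{lem:refine}, taking for $\mathsf W$ the finite members of $\V$.

Let $P\in\mathsf W$, let $t:P\to L$ be a join map, and suppose that $t(a)\le z_1\vee z_2$. By Lemma \ref{lem:step}, $P[a]\in\mathsf W$. The join map $(u,\varepsilon)\mapsto t(u)\vee\bigvee_{i\in\varepsilon}z_i$ on $P^+$ takes the same value on each element and on its closure. So it restricts to a join map $t':P[a]\to L$.

The map $e(u):=(u,\varnothing)$ is a join map with $t'e=t$. The elements $a_i:=(\bot,\{i\})$ satisfy $t'(a_i)=z_i$ and $e(a)\le a_1\vee a_2$. Hence $L\in\V$. Since every lattice embeds into a bounded one, $\V$ contains all lattices.

This proves the first statement, and with it (i)$\Rightarrow$(iii). Proposition \ref{prop:pos} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate.
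\end{proof}

\section{Existential conditions and closure rules}\label{sec:rules}
We now compute bases, starting with those which do not require distributivity.

\begin{proposition}\label{prop:general}
\begin{enumerate}
\item[(i)] For every $\K$, the empty set is a basis for each subset of $\{\mathrm{D,SL1,SL2}\}$.
\item[(ii)] For every $\K$, \textup{(LT)} is a basis for $\{\mathrm{T,SL2}\}$, and \textup{(RT)} is a basis for $\{\mathrm{T,SL1}\}$.
\item[(iii)] In lattice logic, $\{\mathrm{LT,RT}\}$ is a basis for $\{\mathrm{T,D,SL1,SL2}\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) On $A^2$, put $a\prec'b$ iff $a_1\prec b_2$. This is a subordination, and the diagonal is an embedding. We have $a\prec'(\bot,\top)\prec'b$ for all $a,b$, so $(\bot,\top)$ serves as every required witness.

(ii) Assume (T) and (SL2), and put $a\preceq b$ iff ${\prec}[b]\subseteq{\prec}[a]$. This preorder contains $\le$ and $\prec$, and satisfies (OR). To check (AND), let $a\preceq b$, $a\preceq c$ and $b\wedge c\prec d$. The witnesses $b',c'$ given by (SL2) satisfy $a\prec b'\wedge c'\prec d$, so $a\prec d$. Thus $\preceq$ contains $\sqsubseteq$, which is (LT).

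Conversely, assume (LT). On $A^2$, put $a\prec'b$ iff $a_1\sqsubseteq b_1$ and $a_1\prec b_2$. This subordination is transitive by (LT). It satisfies (SL2) with $b'=(b_1,\top)$ and $c'=(c_1,\top)$, and the diagonal is an embedding. The second claim is dual.

(iii) The rules are sound by (ii). Suppose that they hold in $(A,\prec)$. On $A\times\{0,1\}$, let $(a,1)\le(b,0)$ iff $a\prec b$. In the other three cases, let $(a,i)\le(b,j)$ iff $a\sqsubseteq b$. By (LT) and (RT) this is a preorder. Let $C$ be the MacNeille completion of the associated poset. Since $\prec$ and $\sqsubseteq$ are subordinations, $o(a):=(a,0)$ and $k(a):=(a,1)$ define bounded lattice homomorphisms $A\to C$, and $o\le k$.

On the lattice $\{u\in C^2\mid u_1\le u_2\}$, put $u\prec'v$ iff $u_2\le v_1$. This satisfies (T) and (D) by Lemma \ref{lem:ko}. It satisfies (SL2) with $b'=(b_2,b_2)$ and $c'=(c_2,c_2)$, and (SL1) dually. The homomorphism $a\mapsto(o(a),k(a))$ preserves and reflects $\prec$, so Lemma \ref{lem:basis} applies.
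\end{proof}

Note that (LT) implies (CT), since $a\prec b$ gives $a\sqsubseteq a\wedge b$. Dually, (RT) implies (DCT). Each of (CT) and (DCT) implies (T).

\begin{lemma}\label{lem:sound}
For subordinations on bounded distributive lattices:
\begin{enumerate}
\item[(i)] \textup{(T)} and \textup{(D)} imply \textup{(MT)};
\item[(ii)] \textup{(S9)} implies \textup{(DCT)};
\item[(iii)] \textup{(CT)} and \textup{(S9)} imply \textup{(WCUT)};
\item[(iv)] \textup{(CT)} and \textup{(SL1)} imply \textup{(CUT)}, and so do \textup{(DCT)} and \textup{(SL2)}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $a\prec b\sqsubseteq c\prec d$ and $a\not\prec d$. By (T), the filter $F:={\prec}[a]$ is disjoint from the ideal $I:={\prec}^{-1}[d]$, and ${\prec}^{-1}[I]\subseteq I$. So we can choose prime filters $W_0\supseteq F$ and $W_{n+1}\supseteq{\prec}[W_n]$, all disjoint from $I$.

By (D), $F\subseteq{\prec}[F]$ and ${\prec}[W_n]\subseteq{\prec}[W_{n+1}]$. Hence $F\subseteq W_n$ for all $n$, and ${\prec}[W_n]\subseteq W_m$ whenever $n<m$. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and put $W:=\{e\mid\{n\mid e\in W_n\}\in\mathcal U\}$. This prime filter contains $F$, is disjoint from $I$, and satisfies ${\prec}[W]\subseteq W$.

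The relation $\{(e,e')\mid e\in W\Rightarrow e'\in W\}$ is a reflexive and transitive subordination containing $\prec$, so it contains $\sqsubseteq$. But $b\in W$ and $c\notin W$, a contradiction.

(ii) If $a\prec b\vee c$ and $b\prec c$, then (S9) gives $a\le a'\vee b'$ with $a'\prec c$ and $b'\prec c$. Hence $a\prec c$.

(iii) From the first two premises of (WCUT), (S9) gives $a\le a'\vee b'$ with $a'\prec d$ and $b'\prec c$. The third premise and (CT) give $a\wedge b'\prec d$. Thus $a\le a'\vee(a\wedge b')\prec d$.

(iv) Assume the premises of (CUT). By (SL1), $a\prec b'\vee c'$ with $b'\prec b$ and $c'\prec c$. By (CT), $a\wedge b'\prec c$. Hence $a\wedge(b'\vee c')\le(a\wedge b')\vee c'\prec c$, and (CT) gives $a\prec c$. The second claim is dual.
\end{proof}

\begin{lemma}\label{lem:UF}
Let $U$ be a union of prime filters of a bounded lattice, and let $F\subseteq U$ be a filter. Put $a\prec_{U,F}b$ iff $a\notin U$ or $b\in F$. This is a subordination satisfying \textup{(T)} and \textup{(D)}. It also satisfies:
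\begin{enumerate}
\item[(i)] \textup{(SL2)} if $U$ is a filter, and \textup{(SL1)} if $F$ is prime;
\item[(ii)] \textup{(CT)} if $a\in U$ and $b\in F$ imply $a\wedge b\in U$;
\item[(iii)] \textup{(S9)} if $a\vee c\in F$ and $c\notin U$ imply $a\in F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is Lemma \ref{lem:ko} for the characteristic functions of $U$ and $F$. We drop the subscripts.

(i) Let $b\wedge c\prec a$. If $a\in F$, take $b'=c'=\top$. Otherwise one of $b,c$, say $b$, is outside $U$, and we take $b'=\bot$ and $c'=\top$. The argument for (SL1) is dual. Item (ii) is immediate.

(iii) Let $c\prec b$ and $x\prec a\vee c$. Then $x\notin U$, or $b\in F$, or else $a\vee c\in F$ and $c\notin U$, which gives $a\in F$. So $x\prec a$ or $x\prec b$, and $x$ and $\bot$ serve as witnesses. Conversely, let $x\le a'\vee b'$ with $a'\prec a$ and $b'\prec b$. Interpolating $b'\prec c\prec b$ gives $x\prec a\vee c$.
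\end{proof}

\begin{theorem}\label{thm:class}
Let $\K$ be distributive and $\Sigma\subseteq\{\mathrm{T,CT,D,SL1,SL2,S9}\}$. Put $\Sigma_0:=\Sigma\setminus\{\TD\}$. The first applicable row of the following table gives a basis for $\Sigma$.
\begin{center}\upshape
\begin{tabular}{cll}
\hline
&Conditions&Basis\\\hline
1&$\Sigma\subseteq\{\mathrm{D,SL1,SL2}\}$&no rules\\
2&$\Sigma=\{\mathrm T\}$&(T)\\
3&$\Sigma=\{\TD\}$&(MT)\\
4&$\Sigma_0\subseteq\{\mathrm{CT,SL2}\}$&(CT)\\
5&$\Sigma_0\subseteq\{\mathrm{S9,SL1}\}$&(DCT)\\
6&$\Sigma_0=\{\mathrm{CT,S9}\}$&(CT), (DCT), (WCUT)\\
7&all other $\Sigma$&(CUT)\\\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Row 1 is Proposition \ref{prop:general}(i), and row 2 is trivial. In the remaining rows, $\Sigma$ contains (T), (CT) or (S9), and so implies (T). Soundness in rows 3--6 then follows from Proposition \ref{prop:general}(ii) and Lemma \ref{lem:sound}. In row 7, $\Sigma_0$ meets both $\{\mathrm{CT,SL2}\}$ and $\{\mathrm{S9,SL1}\}$, so (CT) and (DCT) hold. It also contains (SL1) or (SL2), so Lemma \ref{lem:sound}(iv) applies.

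Now let $(A,\prec)$ satisfy the proposed basis, and let $a\not\prec d$. By Zorn's lemma, there is a maximal pair consisting of a filter $G\ni a$ and an ideal $J\ni d$ such that $g\not\prec j$ for all $g\in G$ and $j\in J$. Both are proper. By maximality:
\begin{itemize}
\item if $b\notin G$, then $g\wedge b\prec j$ for some $g\in G$ and $j\in J$;
\item if $b\notin J$, then $g\prec b\vee j$ for some $g\in G$ and $j\in J$.
\end{itemize}
Finitely many such statements have common witnesses $g,j$. Hence distributivity, (OR) and (AND) make $G$ and $J$ prime. The prime filter $H:=A\setminus J$ satisfies ${\prec}[G]\subseteq H$.

The rules give the following inclusions. In each case, a counterexample and the two statements above would supply the premises of the rule, with a conclusion $g\prec j$.
\begin{center}
\begin{tabular}{llll}
(CT):&${\prec}[G]\subseteq G$;&(DCT):&${\prec}[H]\subseteq H$;\\
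(WCUT):&${\prec}[H]\subseteq G$;&(CUT):&$H\subseteq G$.
\end{tabular}
\end{center}
If (MT) holds, there are no $b\in{\prec}[G]$ and $c\in{\prec}^{-1}[J]$ with $b\sqsubseteq c$. Separate the images of this filter and this ideal by a prime filter of the quotient determined by $\sqsubseteq$. Its preimage $W$ satisfies ${\prec}[G]\subseteq W$ and ${\prec}[W]\subseteq W\cap H$.

Choose $U$ and $F$ according to the row:
\[\begin{array}{c|ccccc}
&3&4&5&6&7\\\hline
U&G\cup W&G&G\cup H&G\cup H&G\\
F&W\cap H&G\cap H&H&G\cap H&H
\end{array}\]
In each case ${\prec}[U]\subseteq F\subseteq U$, $a\in U$ and $d\notin F$. So $\prec_{U,F}$ contains $\prec$ and omits $(a,d)$. By Lemma \ref{lem:UF} it satisfies $\Sigma$. We conclude by Lemma \ref{lem:basis}, using the identity homomorphism.
\end{proof}

For the last two results we need examples inside an arbitrary distributive $\K$. Fix a nontrivial $A_0\in\K$ and a prime filter $W_0$ of $A_0$. Given a finite set $X$, choose variables $p_z$ for $z\in X$. Let $h_z:Fm\to A_0$ send $p_z$ to $\top$ and all other variables to $\bot$. Then $\pi\alpha:=\{z\mid h_z\alpha\in W_0\}$ defines a bounded lattice homomorphism onto $\mathcal P(X)$, with $\pi p_z=\{z\}$.

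A directed graph $E\subseteq X^2$ determines the subordination
\[N_E:=\{(\alpha,\varphi)\mid E[\pi\alpha]\subseteq\pi\varphi\}\]
on $Fm$. Call $w$ a \emph{midpoint} of an edge $z\to z'$ if $z\to w\to z'$. If every edge has a midpoint, then $N_E$ satisfies (T). If every edge has a midpoint carrying a loop, then $N_E$ satisfies (MT). Indeed, for such a point $w$, the prime filter $\{\alpha\mid w\in\pi\alpha\}$ is closed under $N_E$, and hence under $\sqsubseteq$.

The next proof uses large loopless cliques, a device familiar from Hughes \cite{Hughes}.

\begin{theorem}\label{thm:infinite}
Let $\K$ be distributive. No set $\Theta$ of closure rules with a bounded number of premises satisfies $N^\Theta=N^{\TD}$ for all finite $N$. In particular, $\{\TD\}$ has no finite basis.
\end{theorem}
\begin{proof}
Suppose that $\Theta$ is such a set, with at most $n$ premises in each rule. Let $X=\{x,y,u,v,c_0,\dots,c_n\}$. Let $E$ consist of the following edges, for all $i$ and all $j\ne i$:
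\begin{gather*}
x\to y,\qquad x\to c_i\to y,\qquad c_i\to c_j,\\
x\to u\to u,\qquad c_i\to u\to c_i,\qquad c_i\to v\to v\to y.
\end{gather*}
Each $c_i$ is a midpoint of $x\to y$. Every other edge has $u$ or $v$ as a midpoint, and both carry loops.

The system $N_E$ fails (MT). If $z$ carries no loop, put $q_z:=\bigvee_{z'\ne z}p_{z'}$. Then $(p_z,q_z)$ and $(p_z\wedge q_z,\bot)$ belong to $N_E$, so $p_z\sqsubseteq\bot$. Writing $\gamma:=\bigvee_ip_{c_i}$ and $\prec$ for $N_E$, we obtain
\[p_x\prec p_y\vee p_u\vee\gamma\sqsubseteq p_u\prec p_u\vee\gamma,\qquad\text{but}\qquad p_x\not\prec p_u\vee\gamma.\]

On the other hand, let $N_0\subseteq N_E$ contain at most $n$ norms. For each $(\alpha,\varphi)\in N_0$, at most one $c_i$ lies in $\pi\alpha\setminus\pi\varphi$, because the $c_i$ form a clique. So some $c_i$ lies in none of these sets. Let $E'$ be $E$ with a loop added at that point. Then $N_0\subseteq N_{E'}\subseteq N_E$, and $N_{E'}$ satisfies (MT). By Theorem \ref{thm:class}, $N_0^\Theta=N_0^{\TD}\subseteq N_E$.

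Thus $N_E$ is closed under $\Theta$. By compactness $N_E^{\TD}=N_E^\Theta=N_E$, so $N_E$ satisfies (MT), a contradiction.
\end{proof}

The case $n=0$ accounts for the example \eqref{eq:example}. Interpreting $a,b,c,d$ as $\{x\}$, $\{y,u\}$, $\{c_0\}$, $\{u,c_0\}$ gives a transitive model of the three norms which refutes $(a,d)$. By row 1 of Theorem \ref{thm:class}, (D) alone does not yield $(a,d)$ either. But $c\sqsubseteq c\wedge\neg c=\bot$, so $a\prec b\vee c\sqsubseteq b\prec d$, and (MT) applies.

\begin{corollary}
\begin{enumerate}
\item[(i)] If $\K$ is distributive, the seven rows of Theorem \ref{thm:class} give seven different output operations.
\item[(ii)] For arbitrary $\K$, we have $N^{\mathrm{T,SL2}}=N^{\mathrm{CT}}$ for all $N$ if and only if $\K$ is distributive.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We use systems $N_E$. Rows 2--7 imply (T), which fails for the single edge $x\to y$. Rows 3--7 imply (MT), since each is a basis for some $\Sigma\supseteq\{\TD\}$. The graph of Theorem \ref{thm:infinite} satisfies (T) but not (MT).

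If a loopless point $z$ has a successor, then (CT) fails for the values $a=\{z\}$, $b=X\setminus\{z\}$, $c=\varnothing$. Dually, (DCT) fails if a loopless point has a predecessor. So the graph with edges $x\to y$ and $x\to w\to w\to y$ separates row 3 from rows 4--7.

By Lemma \ref{lem:UF}, the graph $x\to x\to y$ satisfies (CT), and it fails (DCT). Its converse does the opposite. This separates rows 4 and 5 from each other and from rows 6 and 7, which imply both rules.

Finally, the full relation on $\{x,y\}$ satisfies (CT) and (S9) by Lemma \ref{lem:UF}, and hence satisfies row 6. It fails (CUT) for $a=c=\{x\}$ and $b=\{y\}$.

(ii) One direction is row 4. If some $A\in\K$ is not distributive, then a copy of $N_5$ or $M_3$ provides $s,t,u\in A$ with $t\wedge u\le s$, $t\le u\vee s$ and $t\not\le s$. Put $a\prec b$ iff $a\le s$ or $b=\top$. This subordination satisfies (CT). It refutes the inference from $(s,\bot)$ and $(t\wedge u,\bot)$ to $(t\wedge(u\vee s),\bot)$.

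That inference follows from (LT), since $s\prec\bot$ gives $t\wedge(u\vee s)\sqsubseteq t\wedge u$. By Proposition \ref{prop:general}(ii), it is valid under (T) and (SL2).
\end{proof}

\section{Conclusions}\label{sec:concl}
On their own, (D), (SL1) and (SL2) yield no new norms. Together with transitivity, they say where a norm may be used as if it were an entailment. Condition (SL2) allows this in the body of a norm, and (SL1) in its head. Over distributive logics, (D) allows it between the head of one norm and the body of the next. In lattice logic, interpolation adds nothing to transitivity, and no nontrivial proper subvariety shares this property.

Three questions remain open.
\begin{enumerate}
\item The set $\{\TD\}$ has a finite basis in lattice logic and none in any distributive logic. For the lattice varieties in between, we know only that (T) is insufficient. Does any of them admit a finite basis?
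\item The construction in Proposition \ref{prop:pos} does not take further operations into account. Is (D) conservative over (T) in, for instance, orthologic?
\item We have found bases for strong proximity lattices over distributive logics and over lattice logic. What is a basis over modular lattices?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BTV} P.~Balbiani, T.~Tinchev, and D.~Vakarelov. Modal logics for region-based theories of space. \emph{Fundamenta Informaticae}, 81, 2007.
\bibitem{BBSV} G.~Bezhanishvili, N.~Bezhanishvili, T.~Santoli, and Y.~Venema. A strict implication calculus for compact Hausdorff spaces. \emph{Annals of Pure and Applied Logic}, 170, 2019.
\bibitem{DJ} A.~Day and J.~Je\v{z}ek. The amalgamation property for varieties of lattices. \emph{Transactions of the American Mathematical Society}, 286, 1984.
\bibitem{source} A.~De Domenico, A.~Farjami, K.~Manoorkar, A.~Palmigiano, M.~Panettiere, and X.~Wang. Subordination algebras as semantic environment of input/output logic. arXiv:2205.13903, 2022.
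\bibitem{OPA} A.~De Domenico, A.~Farjami, K.~Manoorkar, A.~Palmigiano, M.~Panettiere, and X.~Wang. Obligations and permissions, algebraically. arXiv:2403.03148, 2024.
\bibitem{corr} A.~De Domenico, A.~Farjami, K.~Manoorkar, A.~Palmigiano, M.~Panettiere, and X.~Wang. Correspondence and inverse correspondence for input/output logic and region-based theories of space. arXiv:2412.01722, 2024.
\bibitem{FJN} R.~Freese, J.~Je\v{z}ek, and J.~B. Nation. \emph{Free Lattices}. American Mathematical Society, 1995.
\bibitem{vG} S.~J. van Gool. Duality and canonical extensions for stably compact spaces. \emph{Topology and its Applications}, 159, 2012.
\bibitem{Gr} G.~Gr\"atzer. \emph{Lattice Theory: Foundation}. Birkh\"auser, 2011.
\bibitem{Hughes} G.~E. Hughes. Every world can see a reflexive world. \emph{Studia Logica}, 49, 1990.
\bibitem{JKM} A.~Jung, M.~Kegelmann, and M.~A. Moshier. Multi lingual sequent calculus and coherent spaces. \emph{Fundamenta Informaticae}, 37, 1999.
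\bibitem{JS} A.~Jung and P.~S\"underhauf. On the duality of compact vs.\ open. \emph{Annals of the New York Academy of Sciences}, 806, 1996.
\bibitem{MT} D.~Makinson and L.~van der Torre. Input/output logics. \emph{Journal of Philosophical Logic}, 29:383--408, 2000.
\bibitem{Smyth} M.~B. Smyth. Stable compactification I. \emph{Journal of the London Mathematical Society}, 45, 1992.
\end{thebibliography}
\end{document}
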